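# How Many Pairs Does SortNet Collect? A Separation Between Search Trees and Merge Sort

Claude

*Autonomous unpublished manuscript*

***Abstract*— SortNet builds its training set by sorting $n$ objects with the current comparator, storing the comparisons that were answered wrongly, and retraining. The procedure is meant to avoid the quadratic number of pairs of the pairwise approach. In this paper, we ask how many pairs it collects when the objects are shuffled before each sort and training may return any comparator that fits the stored pairs. If the comparators may be non-transitive, the worst case remains quadratic. If they are transitive, the answer depends on the sorting algorithm. With the binary search tree used by SortNet, the worst-case expected number of pairs is $n^{3/2}$, up to logarithmic factors. With merge sort, it is $O(n\log^2 n\log\log n)$. No $O(n\log n)$ sorting algorithm can guarantee $o(n\log^2 n)$ pairs, so merge sort is optimal within a factor $\log\log n$.**

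***Index Terms*— Learning from counterexamples, learning to rank, selective learning, sorting, Ulam distance.**

## I. Introduction

A pairwise ranking method can draw $n(n-1)/2$ examples from $n$ ranked objects, and training on all of them is often impractical. SortNet [1] lets a sorting algorithm select the examples. A comparative neural network (CmpNN) is used to sort the training objects, the mis-classified comparisons are added to the training set, and a new network is trained from scratch. In the experiment reported in [1], about one fifth of the available pairs had been collected after 30 iterations.

Each sort is cheap, but this does not imply that the training set stays small. Correct answers are never stored, so the next network may err where the previous one was right. Moreover, the sorting algorithm is treated in [1] as an interchangeable component, although it decides which errors are seen.

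In this paper, we bound the size of the training set when nothing is known about a retrained comparator except that it fits its data and, possibly, that it is transitive. Table I collects the results.

TABLE I. WORST-CASE EXPECTED NUMBER OF STORED PAIRS

| Comparators | Sorting algorithm | Lower bound | Upper bound |
|---|---|---|---|
| Arbitrary | Search tree or merge sort | $\Omega(n^2)$ | $O(n^2)$ |
| Transitive | Search tree | $\Omega(n^{3/2})$ | $O(n^{3/2}\log^2 n)$ |
| Transitive | Merge sort | $\Omega(n\log^2 n)$ | $O(n\log^2 n\log\log n)$ |
| Transitive | Any with $O(n\log n)$ comparisons | $\Omega(n\log^2 n)$ | |

The gap between the two algorithms cannot be seen from the usual statistics. Both compare each object $O(\log n)$ times on average, and both compare two objects at distance $d$ with probability $\Omega(1/d)$. The tree, however, concentrates its long-range comparisons on a few pivots, and a comparator can correct those pivots while remaining wrong elsewhere. It can do so for about $\sqrt n$ iterations, until a corrected pivot is drawn again. The number of iterations is affected as well: the tree may need $\Omega(\sqrt n)$ of them to reach a ranking that is correct after deleting $n/5$ objects, whereas merge sort needs $O(\log n\log\log n)$.

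The rest of the paper proceeds as follows. Section II reviews related works and Section III defines the model. Section IV proves a structural property of rankings, which is applied to the search tree in Section V and to merge sort in Section VI. Section VII gives the general lower bound, and Section VIII concludes.

## II. Related Works

The SortNet procedure is a form of windowing [2], and it is close to learning from equivalence queries [3]. Learning a total order from mistakes or counterexamples was studied in [4]–[6]. Recently, Alon *et al.* [7] proved that $\Theta(n\log n+nk)$ counterexamples are necessary and sufficient when $k$ of them may be false. The near-linear bounds in this line rely on specially designed learners, such as one that proposes the centroid of the consistent rankings. An arbitrary consistent learner may need quadratically many counterexamples.

For random counterexamples [8], Bhatia [9] proved that any consistent learner over a class $\mathcal H$ reaches error $\varepsilon$ after $O(\varepsilon^{-1}\log|\mathcal H|)$ of them, with constant probability. For the exact identification of a ranking, this bound exceeds the number of pairs.

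The closest sampling scheme is that of Ailon *et al.* [10]. At each iteration, it draws $O(\log^3 n)$ pairs per object at every dyadic distance in the current ranking, and it needs $n\,\mathrm{polylog}\,n$ labels overall, even with noise. Its convergence proof uses all the sampled pairs, including the correctly classified ones that SortNet discards. Our measure is also different, since we count stored pairs rather than inspected labels. QuickSort, whose comparisons are distributed as those of a random search tree, was analyzed as a ranking reduction in [11] and as a sampling rule in [12]. To our knowledge, no subquadratic bound was known for the SortNet procedure.

Our proofs use two known ideas. In monotonicity testing, the distance of a list from sortedness is bounded by counting objects that are inverted with many of their neighbors [13], [14]. Section IV refines this idea so that it is local in both orders. Lemma 7 adapts the classical union bound for the expansion of random graphs [15].

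## III. The Learning Procedure

The objects are $[n]=\{1,\dots,n\}$, numbered so that $x$ precedes $y$ in the target ranking when $x<y$. A *comparator* chooses an order for each pair. Logarithms are in base 2, and $n$ is sufficiently large.

**Algorithm 1** Incremental learning with shuffling

```
1: P ← ∅
2: for t = 1, 2, ... do
3:   the trainer returns a comparator that is correct on P
4:   shuffle the objects uniformly and sort them with it
5:   E ← the compared pairs that were mis-classified
6:   if E = ∅ then stop, else P ← P ∪ E
7: end for
```

This is the loop of [1], with exact fitting of $P$, with a fresh shuffle, and without the validation set or an iteration limit. The *trainer* is an arbitrary rule, which may depend on the target and on the history, but not on the coming shuffle. By the approximation theorem of [1], a large enough CmpNN can implement any comparator on objects with distinct features. We write $M$ for the final size of $P$. There are at most $n^2$ iterations. Probabilities concerning one iteration are conditional on the history and on its comparator.

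The *search tree* inserts the shuffled objects into a binary search tree without rebalancing. *Merge sort* recursively splits the input locations into two blocks whose sizes differ by at most one. At least $n/3$ of its blocks have size two.

*Example 1:* Without transitivity, $\mathbb E M=\Omega(n^2)$ is possible for both algorithms. At iteration $t<n$, let the comparator err on $(t,t+1)$ and on every unstored pair of nonconsecutive objects. A run without errors would coincide with the run under the target, which compares $t$ with $t+1$. Hence the loop does not stop. Both algorithms always compare at least $n/3$ fixed pairs of input locations. Thus a nonconsecutive pair remains unstored with probability at most $(1-\frac{2}{3(n-1)})^{n-1}\le e^{-2/3}$.

*Example 2:* The shuffle is needed too. With a fixed insertion order, ranking the objects in that order or in its reverse makes the tree compare all pairs. One of these two rankings errs on at least half of them.

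From now on, the trainer is *transitive*: at iteration $t$ it returns a ranking $\sigma_t$, where $\sigma_t(x)$ is the position of $x$. A pair $x<y$ with $\sigma(x)>\sigma(y)$ is an *inversion*, and its ends are *partners*. A sorting algorithm must compare objects in consecutive positions, so the loop stops exactly when $\sigma_t$ is the target. The tree compares two objects exactly when one of them is inserted first among the objects of the $\sigma$-interval that they span [16]. At distance $d$, this has probability $2/(d+1)$.

The *Ulam distance* $u(\sigma)$ is the least number of objects whose deletion leaves no inversion. Let $U=\sum_t u(\sigma_t)$.

*Lemma 1:* For both algorithms, $\mathbb E M=O(\log n)\,\mathbb E U$.

*Proof:* Some $u(\sigma_t)$ objects meet all the inversions of $\sigma_t$. It suffices to show that a given object $x$ takes part in $O(\log n)$ comparisons on average. For the tree, sum $2/(d+1)$ over the other objects. In a merge, $x$ is compared with the run of objects of the other list that immediately precedes it, and with at most one more. Given the merged set, its split is uniform. If $x$ is in a list of size $a$ and the other has size $b$, the run has mean at most $b/a\le2$. There are at most $\lceil\log n\rceil$ merges involving $x$. ■

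## IV. Local Structure of a Wrong Ranking

We show that the Ulam distance is accounted for by two kinds of local errors: objects displaced across an almost sorted neighborhood, and regions with many inversions.

Fix $\sigma$ and a constant $0<\delta\le1/8$. A *scale* is a number $r=2^j$ with $j$ an integer. Define the *box* and the *cross*

$$B(x,s)=\{z:|z-x|\le s\text{ and }|\sigma(z)-\sigma(x)|\le s\},$$
$$K(x,s)=\{z:|z-x|\le s\text{ or }|\sigma(z)-\sigma(x)|\le s\}.$$

We remove objects scale by scale. For $r>n$, let $R_r=[n]$. For $r\le n$, let $D_r$ be the set of objects of $R_{2r}$ with at least $r$ partners in $R_{2r}$, and let $R_r=R_{2r}\setminus D_r$. Put $N_r=[n]\setminus R_r$ and $N=N_1$. Every object of $R_r$ has fewer than $r$ partners in $R_r$. In particular, $N_r=N$ for $r\le1$, and $u(\sigma)\le|N|$.

Let $r\ge1$, let $s\ge0$ be an integer, and suppose that $x\in R_{2r}$ and $|N_{2r}\cap K(x,s+5r)|\le r$. Then:

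(a) every partner of $x$ in $R_{2r}$ lies in $B(x,5r)$;

(b) $R_{2r}\cap K(x,s)\subseteq B(x,s+5r)$.

To see this, rank the objects of $R_{2r}$ in both orders. The two ranks of an object differ by less than $2r$, so the two signed rank differences between $z$ and $x$ differ by less than $4r$. In case (a) they have opposite signs, so both are at most $h=4r$ in absolute value. In case (b) both are at most $h=s+4r$ in absolute value. If $z$ were farther than $h+r$ from $x$ in one of the full orders, the first $h+r$ objects from $x$ toward $z$ would include $h$ objects of $R_{2r}$, a contradiction.

An object $x\in D_r$ is *isolated* if $|N_{r/8}\cap K(x,5r)|\le\delta r$. Since this set contains $x$, isolation implies $r\ge1/\delta$. For $1\le r\le n$, an object $x$ is *$r$-dense* if $B(x,40r)$ contains at least $\delta r^2/32$ inversions.

*Lemma 2:* If $x\in D_r$ is isolated, then one of the two *windows* $\{x+1,\dots,x+r/4\}$ and $\{x-r/4,\dots,x-1\}$ is a subset $I$ of $[n]$ such that every object of $I\setminus N_{r/8}$ is a partner of $x$ in $B(x,5r)$.

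*Proof:* By symmetry, suppose that at least $r/2$ partners of $x$ in $R_{2r}$ exceed $x$, and take the first window. By (a) and isolation, at least $r/2-r/4-\delta r\ge r/8$ of them exceed $x+r/4$ and belong to $R_{r/8}$. An object $y\in I\cap R_{r/8}$ with $\sigma(y)>\sigma(x)$ would be a partner of all these, which is impossible in $R_{r/8}$. So $y$ is a partner of $x$, and (a) places it in $B(x,5r)$. ■

*Lemma 3:* There is a constant $0<\beta\le1/8$, depending on $\delta$, with the following property. If $x$ is $r$-dense, then $B(x,40r)$ contains sets $Y,Y'$ of size at least $\beta r$ such that every $(y,y')\in Y\times Y'$ is an inversion with $y<y'$.

*Proof:* Let $\gamma=\delta/32$. Cut both sides of the box into $O(1)$ intervals of length at most $h=\lceil\gamma r/200\rceil$. At most $81r(h-1)\le\gamma r^2/2$ pairs share an interval in either order. Hence two rectangles of this grid, in different rows and columns, are joined by $\Omega(r^2)$ inversions. All the pairs joining them are inversions. Each rectangle has at most $81r$ objects, so each has $\Omega(r)$. ■

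We will use twice the fact that a finite family of intervals has a subfamily with the same union that covers no point more than twice.

*Lemma 4:* Let $X$ be the set of isolated objects, and let $\Delta$ be the number of pairs $(x,r)$ such that $x$ is $r$-dense. With $C_1=1920/\delta$,

$$u(\sigma)\le|N|\le C_1|X|+\Delta. \tag{1}$$

*Proof:* Let $\hat X\supseteq X$ consist of the objects $x$ with $|X\cap K(x,s)|>\delta s/80$ for some integer $s\ge1$. In one of the two orders, such an object lies in an interval where $X$ has density at least $\delta/480$. The covering fact, applied to each order, gives $|\hat X|\le C_1|X|$.

Let $x\notin\hat X$ be dense at no scale. We prove by downward induction that

$$N_r\cap K(x,20r)\subseteq X$$

for all scales $r\ge1$. The case $r=1$ gives $x\notin N$, which proves (1).

The claim is trivial for $r>n$. If it holds for $2r$, then $x\in R_{2r}$ and

$$|N_{2r}\cap K(x,40r)|\le\delta r/2. \tag{2}$$

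Suppose that some $z\in D_r\cap K(x,20r)$ is not isolated. By (b), $z\in B(x,25r)$, so $K(z,5r)\subseteq K(x,30r)$. By (2), the latter cross contains more than $\delta r/2$ objects $w\in N_{r/8}\setminus N_{2r}$. Each has at least $r/8$ partners in $R_{2r}$, and lies in $B(x,35r)$ by (b). Thus $K(w,5r)\subseteq K(x,40r)$, so (a) applies to $w$ and places these partners in $B(x,40r)$. This box then contains at least $\delta r^2/32$ inversions, a contradiction. ■

## V. Learning with a Search Tree

### A. Upper Bound

An object that is often misplaced acquires about $\sqrt n$ stored successors. After about $\sqrt n$ further errors, one of these successors becomes the root, and transitivity settles many pairs at once.

*Theorem 1:* With the search tree, every transitive trainer satisfies $\mathbb E U=O(n^{3/2}\log n)$ and $\mathbb E M=O(n^{3/2}\log^2n)$.

*Proof:* Take $\delta=1/8$. Call $x$ *$r$-active* if $B(x,80r)$ contains at least $\beta r$ partners of $x$ that are all larger, or all smaller, than $x$. Isolated objects are active by Lemma 2. By Lemma 3, every $r$-dense object is within target distance $40r$ of at least $\beta r$ objects that are $r$-active. So the $r$-dense objects are at most $81/\beta$ times as many as the $r$-active ones. By (1) and Lemma 1, it suffices to prove that a fixed $x$ is $r$-active in $O(\sqrt n)$ iterations on average. By symmetry, consider larger partners.

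Given $h$ of these partners, with probability at least $h/(81r)$ one of them is inserted first among the positions $[\sigma(x)-80r,\sigma(x)]$. It then forms a new stored pair with $x$. If $r<4/\beta$, only $O(1)$ such pairs exist, and we are done.

Otherwise, let $h=\lfloor\beta r/4\rfloor$. In each active iteration, one of the $O(1)$ thresholds $b\in\{x+h,x+2h,\dots\}$ below $x+80r$ has at least $h$ of the partners in $(x,b]$ and at least $h$ in $(b,x+80r]$. Fix $b$ and count only such iterations.

Each of them stores a new pair $(x,y)$ with $y\in(x,b]$ with probability $\Omega(1)$. After $O(\sqrt n)$ of them on average, either they have ended or at least $\sqrt n$ such objects $y$ exist.

In each later one, the root is such a $y$ with probability at least $1/\sqrt n$. Since $\sigma(y)>\sigma(x)$, every partner $z>b$ of $x$ is also a partner of $y$. The root is compared with all objects, so $(y,z)$ is stored. By transitivity, $z$ is never again a partner of $x$. This excludes at least $h$ new objects of $(b,x+80r]$, so it can happen only $O(1)$ times. Hence the later iterations also number $O(\sqrt n)$ on average. ■

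### B. Lower Bound

*Theorem 2:* With the search tree, some transitive trainer has $\mathbb E M=\Omega(n^{3/2})$. With probability at least $1/2$, it also keeps $u(\sigma_t)\ge n/4$ for the first $\Omega(\sqrt n)$ iterations.

*Proof:* Let $L=\{1,\dots,\lfloor n/2\rfloor\}$, $H=[n]\setminus L$, $s=\lceil\sqrt n\rceil$ and $T=\lfloor\varepsilon\sqrt n\rfloor$, for a small constant $\varepsilon$. We first define a process without regard to consistency. Start from $L_1=L$ and $H_1=H$. At iteration $t$, present the ranking

$$L\setminus L_t,\quad H_t\quad\big|\quad L_t,\quad H\setminus H_t,$$

with each part in increasing order. The *spine* consists of the objects inserted before everything between them and the bar. The $i$-th object from the bar is on the spine with probability $1/i$. To obtain $L_{t+1}$ and $H_{t+1}$, remove from $L_t$ and $H_t$ the spine objects, the $s$ smallest objects of $L_t$, and the $s$ largest of $H_t$.

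Call an object of $L\setminus L_t$ *exposed* if it exceeds some object of $L_t$, and symmetrically for $H\setminus H_t$. Every inversion straddles the bar. It joins either $L_t$ to $H_t$, or an exposed object to an unremoved object of the same half. If it is compared, one of its ends is on the spine.

Suppose that no exposed object is on the spine. Then every newly stored pair has an end in $L_t\cup H_t$ that is now removed. A pair in $L\times H$ is correct forever once either end is removed, and a pair within one half is correct forever once both are. Thus the rankings remain consistent until an exposed object lies on the spine.

If the $i$-th smallest object of $L_{t-d}$ is removed at iteration $t-d$, it can be exposed at iteration $t$ only if $i>sd$. In that case it was removed as a spine object. The same holds for $H$. So the expected number of exposed objects at any $t\le T$ is at most

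$$2\sum_{d=1}^{T}\ln\frac n{sd}\le2T\ln\frac{en}{sT}=O\!\left(\varepsilon\sqrt n\,\log\frac1\varepsilon\right).$$

While $|L_t|,|H_t|\ge n/4$, each exposed object is on the spine with probability at most $4/n$. Over $T$ iterations, this happens with probability $O(\varepsilon^2\log(1/\varepsilon))$. Moreover, at most $2T(s+1+\ln n)=O(\varepsilon n)$ objects are removed on average, so one of the two sizes falls below $n/4$ with probability $O(\varepsilon)$.

The trainer follows the process until either event occurs, and then returns the target. For small $\varepsilon$, it plays all $T$ iterations with probability at least $1/2$. Each played iteration has $u(\sigma_t)\ge n/4$ and stores at least $(n/4)^2(2/n)=n/8$ pairs on average. ■

## VI. Learning with Merge Sort

*Theorem 3:* With merge sort, every transitive trainer satisfies

$$\mathbb E U=O(n\log n\log\log n),\qquad \mathbb E M=O(n\log^2n\log\log n).$$

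In particular, the expected number of iterations with $u(\sigma_t)>\varepsilon n$ is $O(\varepsilon^{-1}\log n\log\log n)$. We first show that the comparisons of merge sort are well spread. Then we bound separately the two terms of (1).

### A. Comparisons Made by Merge Sort

Let $1\le r\le n$ be a scale. If $n/(324r)\ge4$, the *$r$-groups* are the maximal blocks of the recursion with size at most $n/(324r)$. Otherwise, they are the blocks of size two. In both cases they are disjoint and cover at least $2n/3$ locations. Their sizes are at least two, at most $2n/r$, and $\Omega(n/r)$.

Two objects are *$r$-linked* if they fall in the same $r$-group and are consecutive in $\sigma$ among its objects. Each group gets sorted, so linked objects are compared.

*Lemma 5:* There is an absolute constant $0<c<1$ such that the following hold.

1) Two objects at $\sigma$-distance at most $80r$ are $r$-linked with probability at least $c/r$.
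2) If the pairs $e_1,\dots,e_m$ form a forest, the probability that each $e_i$ is $r_i$-linked is at most $\prod_i(15/r_i)$.
3) If $Z$ is a set of pairs inside $B(x,40r)$, the probability that none is $r$-linked is at most $\exp(-c|Z|^2/r^3)$.

*Proof:* 1) The two objects share a group with probability $\Omega(1/r)$. Given this, each object between them joins that group with probability at most $1/(324r)$. So none does with probability at least $3/4$.

2) Let the forest have $v\le2m$ vertices, and root each of its $v-m$ trees. There are at most $n^{v-m}\prod_i(2n/r_i)$ admissible assignments of input locations. Each has probability $(n-v)!/n!\le(e/n)^v$, and $2e^2<15$.

3) The number of linked pairs of $Z$ has mean $\Omega(|Z|/r)$. It depends only on the locations of the at most $81r$ objects within $\sigma$-distance $40r$ of $x$. Moving one object changes at most six links, so exchanging two locations changes this number by at most 12. Reveal these locations one at a time and apply Azuma's inequality. ■

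### B. Dense Errors

*Lemma 6:* For every constant $\delta$, $\mathbb E\sum_t\Delta_t=O(n\log n)$, where $\Delta_t$ is the value of $\Delta$ for $\sigma_t$.

*Proof:* Fix $x$ and $r$. If $x$ is $r$-dense at iteration $t$, let $Z_t=Y\times Y'$ be given by Lemma 3. Otherwise, let $Z_t=\emptyset$. There are at most $4^{81r}$ products $Z$ of two subsets of $[x-40r,x+40r]$. For each of them, by Lemma 5,

$$\mathbf 1[\text{no pair of }Z\text{ is stored by iteration }t]\cdot\exp\Big(\frac c{r^3}\sum_{i\le t}|Z\cap Z_i|^2\Big)$$

is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-n^{-4}$ none of these ever exceeds $4^{81r}n^4$. No pair of $Z_t$ is stored before iteration $t$. Hence, on this event, for all $t$,

$$\sum_{i<t}|Z_t\cap Z_i|^2=O\big(r^3(r+\log n)\big). \tag{3}$$

Let $m$ be the number of dense iterations. The Cauchy–Schwarz inequality gives

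$$\sum_{i,t}|Z_i\cap Z_t|\ge\frac{(m\beta^2r^2)^2}{(81r)^2}.$$

A second application gives $\sum_{i,t}|Z_i\cap Z_t|^2=\Omega(m^2r^4)$. By (3), this sum, including its diagonal, is $O(mr^3(r+\log n))$. Thus $m=O(1+(\log n)/r)$. The exceptional event adds at most $n^{-2}$ to $\mathbb E m$. Summing over $x$ and $r$ proves the lemma. ■

### C. Isolated Errors

An isolated object collects stored pairs with random neighbors. To misplace it again, the trainer must also displace those neighbors. We show that this can account for only a small part of $N$.

Put $\ell=\log n$ and $\lambda=\log\ell$. Fix, in this order,

$$a=\lceil16/c\rceil,\qquad\delta=(15\cdot2^{a+1})^{-2},\qquad\kappa=\lceil200C_1\rceil,$$

$$k_r=\kappa\left\lceil\lambda+\frac{\ell}{\max\{1,\log(r/\ell)\}}\right\rceil.$$

A harmonic sum over the scales $1\le r\le n$ gives $\sum_rk_r=O(\ell\lambda)$.

A *slot* consists of an object $x$, a scale $r\in[1/\delta,n]$, and one of the two corresponding windows $I$. There are at most $n^2$ slots, all initially *open*. At each iteration, every isolated object *uses* one slot given by Lemma 2.

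A use of an open slot is an *attempt*. It succeeds, and *records* $y$, if $x$ is $r$-linked to some $y\in I\setminus N_{r/8}$. There are at least $r/8$ candidates, all on the same side of $x$ in $\sigma$. So at most one is recorded, and success has probability at least $c/8$. A recorded object forms a stored pair with $x$.

Divide the attempts of a slot into consecutive batches of $ak_r$. The slot *closes* after the first batch with at least $k_r$ successes, and the first $k_r$ records of that batch are its *witnesses*. By comparison with a binomial variable of mean at least $2k_r$ and Chebyshev's inequality, a batch ends without closing the slot with conditional probability at most $1/2$. Therefore

$$\mathbb E[\text{total number of attempts}]=O(n\ell\lambda). \tag{4}$$

Call a slot *timely* if it closes within $\lceil5\ell\rceil$ batches. With probability at least $1-n^{-3}$, every slot that closes is timely.

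Now fix distinct slots with scales $r_j$, and fix sets $S_j$ with $|S_j|\le\theta_jr_j$ and $\theta_j\le\delta$. We claim that

$$\Pr[\text{each slot }j\text{ is timely and has all its witnesses in }S_j]\le\prod_j\theta_j^{k_{r_j}/2}. \tag{5}$$

For one slot, with $k=k_r$, the batch, the $k$ attempts and their records can be prescribed in at most $\lceil5\ell\rceil2^{ak}(\theta r)^k\le(2^{a+1}\theta r)^k$ ways.

Consider the prescribed attempts that occur in one iteration. Each object makes at most one, and a feasible record of $x\in D_r$ lies in $R_{r/8}$. The arcs from objects to their feasible records thus have out-degree at most one and no directed cycle, so they form a forest.

Give each prescribed attempt made so far the factor $r/15$ if it produced its prescribed record, and 0 otherwise. By Lemma 5, the product of these factors is a supermartingale. Hence a whole prescription is realized with probability at most $\prod_j(15/r_j)^{k_{r_j}}$. Since $15\cdot2^{a+1}\theta\le\sqrt\theta$ for $\theta\le\delta$, (5) follows.

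*Lemma 7:* With probability $1-O(n^{-3})$, at every iteration at most $100|N|/\kappa$ isolated objects use closed slots.

*Proof:* Assume that all closed slots are timely. If $x$ uses a closed slot, its witnesses are not partners of $x$, because the trainer is consistent. By Lemma 2, they lie in $S=I\cap N_{r/8}$, and $|S|\le\delta r$.

Let $v=|N|\ge1$, and label each object of $N$ by its removal scale, which has at most $2\ell$ values. We divide the closed slots in use into classes according to $|S|$. The union bounds below range over all possible labeled sets, so they cover all iterations at once.

*Slots with $|S|\le\ell$.* Taking $\theta=\min\{\delta,\ell/r\}$, each contributes a factor at most $n^{-\kappa/2}$ to (5). Let $m=\lceil20v/\kappa\rceil\le v$. The labeled set $N$ and $m$ slots can be chosen in at most $n^{4v}$ ways. So this class reaches size $m$ with probability at most $n^{4v-10v}=n^{-6v}$.

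*Slots with $|S|>\ell$.* Each satisfies $r/g^2<|S|\le r/g$ for one value $g=\delta^{-2^i}$ with $0\le i\le\lambda$. Fix $g$, let $V$ be the union of the windows in this class, and put

$$m=\left\lceil\frac{20v}{\kappa}\Big(\frac1\lambda+\frac1{\log g}\Big)\right\rceil\le v.$$

We count the data that describe $m$ such slots.

1) By the covering fact, $V$ is a union of at most $2v/\ell$ intervals, and $|V|\le g^2v$. So $V$ has at most $(n^2)^{2v/\ell}=16^v$ possible values.
2) The labeled set $N\cap V$ then has at most $(2\ell eg^2)^v$ values. It determines $S$ for every window inside $V$.
3) An object lies in at most $r/2$ windows of scale $r$. So at most $\ell g^2v$ slots have more than $r/g^2$ objects of $N\cap V$ in their window. We can choose $m$ of them in at most $(e\ell g^2)^v$ ways.

There are at most $(\ell g)^{4v}$ descriptions in total. By (5) with $\theta=1/g$, each is realized with probability at most $g^{-\kappa\lambda m/2}\le(\ell g)^{-10v}$. So this class reaches size $m$ with probability at most $(\ell g)^{-6v}$. It is empty unless $v>\ell$.

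Summed over $v$ and all classes, these probabilities are $O(n^{-6})$. Outside these events, the number of closed slots in use is at most

$$\frac{20v}\kappa\Big(1+\frac{\lambda+1}\lambda+\sum_{i\ge0}2^{-i}\Big)\le\frac{100v}\kappa.\qquad■$$

*Proof of Theorem 3:* On the event of Lemma 7, closed slots contribute at most $|N|/2$ to the term $C_1|X|$ of (1). Hence

$$u(\sigma_t)\le2C_1\cdot(\text{attempts at iteration }t)+2\Delta_t.$$

Sum over $t$ and apply (4) and Lemma 6. Since $U\le n^3$ always, the exceptional event contributes $O(1)$. Thus $\mathbb E U=O(n\ell\lambda)$, and Lemma 1 gives the bound on $M$. ■

## VII. A Lower Bound for Every Sorting Algorithm

A specially designed learner needs only $O(n\log n)$ counterexamples [7]. No choice of the sorting algorithm extends this guarantee to all transitive trainers.

*Theorem 4:* Consider any comparison sorting algorithm, possibly randomized, that compares at most $An\log n$ distinct pairs on average on a shuffled input, where $A\ge1$. Some transitive trainer has

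$$\mathbb E M=\Omega\!\left(\frac{n\log^2n}{\log(2A)}\right).$$

*Proof:* Let $\pi(q,p)$ be the probability that the objects in positions $q<p$ of $\sigma$ are compared. Because of the shuffle, it does not depend on $\sigma$. For every interval $J$ of $r$ positions,

$$\sum_{q<p,\ q,p\in J}\pi(q,p)\ge\log r!. \tag{6}$$

Indeed, fix the random bits of the algorithm and the input locations of the objects outside $J$. The $r!$ remaining arrangements are equally likely, and only comparisons inside $J$ distinguish them. The decision tree bound gives (6).

Let $w(r)$ be the sum of $\pi(q,p)$ over $r/2<p-q\le2r$. Summing over scales gives $\sum_rw(r)\le2An\log n$. There are at least $\frac13\log n$ scales in $[\sqrt n,n/4]$, so at least half of them have $w(r)\le12An$. Among these, select $\Omega(\log n/\log(2A))$ scales whose successive ratios are at least $200A$.

The trainer takes the selected scales $r$ in decreasing order and, for each, considers $x=1,\dots,\lfloor n/2\rfloor$. It skips $x$ if some pair $(x,y)$ with $x<y\le x+2r$ is stored. Otherwise, it spends one iteration on the target ranking with $x$ moved to a uniform position $p\in(x+r,x+2r]$. This ranking is consistent and differs from the target, so the loop continues. By (6), the iteration stores at least $(\log r!)/r=\Omega(\log n)$ pairs on average, all with smaller end $x$.

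If $x$ is skipped at scale $r$, then its own move at some selected scale $r'>r$ caused a comparison between its position $p$ and a position $q\in[x,x+2r)$. Such a pair contributes to $w(r')$. Each pair $(q,p)$ concerns at most $2r$ objects $x$, and each of them chooses $p$ with probability at most $1/r'$. So the expected number of objects skipped at scale $r$ is at most

$$\sum_{r'>r}\frac{2r}{r'}\,w(r')\le\frac{24An}{200A-1}\le\frac n8.$$

Each selected scale therefore contributes $\Omega(n\log n)$ stored pairs on average. ■

If an algorithm compares more than $n\log^2n$ distinct pairs on average, the reversed ranking stores that many in one iteration. Hence the bound $\Omega(n\log^2n/\log\log n)$ holds with no restriction on the number of comparisons.

## VIII. Conclusion

We have studied the worst-case size of the training set built by SortNet. With shuffling and exact fitting, transitive comparators make it subquadratic, and its exponent is then set by the sorting algorithm: $3/2$ for the binary search tree and $1$ for merge sort. Among $O(n\log n)$ sorting algorithms, merge sort is optimal within a factor $\log\log n$.

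The bounds leave a gap of $\log^2n$ for the tree and of $\log\log n$ for merge sort. They concern worst-case trainers and a strict target ranking, and they do not predict the typical behavior of back-propagation. Noisy labels, targets with ties such as those of LETOR, and comparators with only a few cyclic triples remain to be analyzed.
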